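# Rejection Sampling Gives Optimal Error Bounds for Token Selection in Homomorphically Encrypted Language Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A language model running under homomorphic encryption must turn an encrypted distribution on $n$ tokens into a one-hot sample by polynomial operations. Rho et al. (2025) bound the expected error of inverse transform sampling by a quantity of order at least $k/D+\tau$, where $D$ is the degree and $k$ tokens carry all but $\tau$ of the mass. We give a rejection sampler whose expected error, in the stronger $\ell_1$ norm, is of order $\min\{1,\sqrt k/D\}+\min\{\tau,\sqrt{n\tau}/D\}$. We prove that this is optimal up to an absolute constant. A variant fails with probability $O(D^{-2/3})$ on every distribution, whatever the vocabulary size, and the exponent $2/3$ is also optimal. In contrast, every polynomial implementation of inverse transform sampling with small failure probability needs degree linear in $n$.

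## 1 Introduction

Fully homomorphic encryption (FHE) lets a server run a language model on a prompt that it cannot read. The CKKS scheme (Cheon et al., 2017) is a common choice because it adds and multiplies encrypted real vectors. To generate text without help from the client, the server must also draw each token under encryption. It represents the token by a one-hot vector and multiplies this vector by the embedding matrix.

However, a polynomial cannot jump between one-hot vectors, so the server sometimes obtains a mixture of tokens. Rho et al. (2025) show that such mixtures can make the generated text collapse. They analyze inverse transform sampling with a polynomial step function that has error $\varepsilon_0$ outside $[-\delta,\delta]$. If $k$ tokens carry mass at least $1-\tau$, their main error bound is

$$
\mathbb E\,\|\tilde I'-\mathbf e_{i(r)}\|_\infty\le 12\varepsilon_0^2+2k\delta+\tau. \tag{1}
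$$

Here $\tilde I'$ is their post-processed output and $i(r)$ is the exact sample. Their step function maps $[-1,1]$ into $[0,1]$. At degree $D$ and with $\varepsilon_0\le1/4$, Bernstein's inequality therefore forces $\delta\ge1/(\pi D)$. So the right side of (1) is at least of order $k/D+\tau$, and for flat distributions it gives no information until $D$ is of order $n$.

**Contributions.** We replace inverse transform sampling by rejection sampling, which draws a token with exactly the same law.

- **An optimal form of (1).** A single sampler of degree $D$ has expected $\ell_1$ error $O(\sum_i\min\{p_i,\sqrt{p_i}/D\})$ at every distribution $p$ (Theorem 6). Under the hypothesis of (1), this is at most a constant times
$$\min\{1,\sqrt k/D\}+\min\{\tau,\sqrt{n\tau}/D\}.$$
No sampler improves on this by more than a constant factor (Theorem 8).

- **A bound free of the vocabulary size.** Let $\nu=\min\{n,1/\eta\}$. Error $\varepsilon$ with probability $1-\eta$ is attainable for all $p$ at degree $O(\sqrt\nu\,\eta^{-1}\log(1/\varepsilon))$ (Theorem 6). This is optimal up to a factor $\nu^{o(1)}$ (Theorem 10).

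- **A barrier for the inverse transform.** For $\eta$ below a small multiple of $1/\log n$, inverse transform sampling needs degree $\Omega(n\,\eta^{-1}\log(1/\varepsilon))$ (Theorem 3).

We also bound the embedding error for every token order, without the compact-support assumption of Rho et al. (Corollary 7).

### 1.1 Prior work

**Inverse transform sampling under FHE.** The closest work is Rho et al. (2025). Besides (1), they show that the error is positive, and they reduce its effect by ordering the tokens along a traveling salesman path. Lim et al. (2026) give a fast implementation of inverse transform sampling with one layer of comparisons. Ye and Wang (2026) combine it with a top-$p$ mask. Their correctness condition asks that no cumulative sum be close to the random threshold, which again gives a failure bound linear in the number of retained tokens.

**Other selection methods.** Avitan et al. (2025) use the Gumbel-max trick with an iterative argmax, whose convergence they analyze under a gap condition. Folkerts and Tsoutsos (2024) sample under TFHE, which lies outside the real-polynomial model considered here. Zhong et al. (2027) avoid encrypted token selection by moving it to the client. We know of no earlier determination of the optimal error at a given degree.

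**Techniques.** Rejection sampling is due to von Neumann (1951). We use it in the form familiar from correlated sampling (Kleinberg and Tardos, 2002). Our comparisons use Jackson kernels and the classical fact that polynomials resolve finer detail near the ends of an interval (DeVore and Lorentz, 1993). Our post-processing polynomials are, after an affine change of variables, those of Cheon et al. (2020). Lemma 2 is an inequality of Remez type, proved by the Poisson-integral method associated with Logvinenko and Sereda. The exchange of corners in Appendix B was suggested by the midpoint arguments of Ollivier and Villani (2012).

### 1.2 Preliminaries

**Notation.** The tokens are $0,\dots,n-1$, with $n\ge2$. The letters $c,C$ denote positive absolute constants that may change from line to line, and $\lesssim,\gtrsim,\asymp$ hide such constants. On $\mathbb T=\mathbb R/2\pi\mathbb Z$, $|\theta|$ is the distance to $0$.

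**Computation model.** As in the proof of (1), the input is a probability vector and arithmetic is exact. The server may process its own randomness freely in plaintext. Depth counts ciphertext–ciphertext multiplications, so a circuit of depth $t$ has degree at most $2^t$.

**Definition 1.** A *sampler of degree $D$* consists of

- a random seed $\omega$, whose law does not depend on the input;
- a polynomial map $Y=Y_\omega:\mathbb R^n\to\mathbb R^n$ of degree at most $D$;
- a token $X=X_\omega(p)$ that has law $p$ for every probability vector $p$.

All maps are measurable. The sampler is *$(\varepsilon,\eta)$-accurate* if $\mathbb P(\|Y(p)-\mathbf e_X\|_\infty>\varepsilon)\le\eta$ for every $p$.

The server evaluates only $Y$. The token $X$ is the exact sample against which the error is measured.

**Inverse transform sampling.** Here the seed includes a uniform $r\in[0,1]$, and $X=i(r)$ is the first index $i$ with $p_0+\dots+p_i>r$.

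## 2 Inverse transform sampling needs degree linear in the vocabulary

In this section, we show that a better step function cannot remove the linear dependence in (1).

### 2.1 A polynomial pays for every change of token

**Lemma 2.** *There is an absolute constant $c_0\in(0,1]$ with the following property. Let $0<\varepsilon\le1/16$, $0<h\le1$ and $16Dh<\log(1/\varepsilon)$. Let $f$ be a real trigonometric polynomial of degree at most $D$ that is within $\varepsilon$ of $\{0,1\}$ outside a measurable set $F\subset\mathbb T$. If $f(\theta_0)=1/2$, then*
$$\int_F\frac{d\theta}{|\theta-\theta_0|+h}>c_0 .$$

No bound on $f$ inside $F$ is assumed. Our lower bounds therefore cover samplers whose output is huge when they fail.

**Proof.** Put $T=f(1-f)/(2\varepsilon)$ and $u=\log^+|T|$. The function $u$ is subharmonic on $\mathbb C$ and vanishes at real points outside $F$. Also,
$$u(\theta_0)=\log\frac1{8\varepsilon}\ge\frac14\log\frac1\varepsilon>4Dh.$$
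The function $e^{2iDz}T(z)$ is bounded and analytic in the upper half-plane. Poisson's inequality and conjugation symmetry give, for $y\ne0$,
$$u(x+iy)\le2D|y|+\frac1\pi\int_{\mathbb R}\frac{|y|\,u(t)\,dt}{(t-x)^2+y^2}.$$

Average this over the disc with real center $\theta$ and radius $s\le\pi+1$. The averaged kernel is at most $2/(\pi s)$ everywhere, and at most $4s/(\pi(t-\theta)^2)$ at distance more than $2s$ from $\theta$. Summing over periods and using subharmonicity, we get an absolute constant $C_0\ge1$ with
$$u(\theta)\le2Ds+C_0\int_F\frac{s\,u(t)\,dt}{(|t-\theta|+s)^2}.$$

Let $M=\max_t u(t)/(|t-\theta_0|+h)$. Choose $\theta$ attaining this maximum, and take $s=|\theta-\theta_0|+h$. Since $|t-\theta|+s\ge|t-\theta_0|+h$,
$$Ms\le2Ds+C_0Ms\int_F\frac{dt}{|t-\theta_0|+h}.$$
If the integral were at most $c_0:=1/(2C_0)$, we would have $M\le4D$. Then $u(\theta_0)\le4Dh$, a contradiction. ∎

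### 2.2 The inverse transform changes token too often

**Theorem 3.** *Let $0<\varepsilon\le1/16$ and $0<\eta\le c$. Every $(\varepsilon,\eta)$-accurate sampler has $D\gtrsim\eta^{-1}\log(1/\varepsilon)$. If moreover $X=i(r)$ and $\eta\le c/\log n$, then*
$$D\gtrsim n\,\eta^{-1}\log(1/\varepsilon).$$

**Proof.** For a curve $p(\theta)$, $\theta\in\mathbb T$, let $F$ be the random set of $\theta$ at which the error exceeds $\varepsilon$. Then $\mathbb E|F|\le2\pi\eta$. Write $t=\sin^2(\theta/2)$.

First take $p=(1-t,t,0,\dots,0)$ and $h=13\eta/c_0$. With probability at least $1/2$, neither $0$ nor $\pi$ is in $F$. On that event $Y_1$ passes through $1/2$. If $16Dh<\log(1/\varepsilon)$, Lemma 2 gives $|F|>13\eta$ on the event, which contradicts $\mathbb E|F|\le2\pi\eta$. This proves the first claim, and the second for bounded $n$.

For large $n$, let $N=n-2$ and
$$p=\Big(\frac t2,\frac1{2N},\dots,\frac1{2N},\frac{1-t}2\Big).$$
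Fix a seed with $r\in[1/4,3/4]$ and $|F|\le4\pi\eta$. For $1\le j\le N$, we have $i(r)=j$ exactly when $2r-j/N<t\le2r-(j-1)/N$. At least $N/2-2$ of these intervals lie in $[0,1]$. Each corresponds to an interval of $\theta\in[0,\pi]$ of length at least $2/N$. At most $2\pi\eta N$ of the latter lie inside $F$, so at least $N/4$ contain a point outside $F$.

Choose one such point in each of these intervals. Between consecutive chosen points, some coordinate of $Y$ equals $1/2$. Keeping every third crossing leaves at least $N/13$ crossings $\theta_a$ that are $2/N$ apart. Hence, for every $\theta$,
$$\sum_a\frac1{|\theta-\theta_a|+h}\le\frac2h+CN\log N.$$
If $16Dh<\log(1/\varepsilon)$, summing Lemma 2 over the crossings gives
$$c_0N/13\le4\pi\eta\,(2/h+CN\log N).$$
This is false when $h$ is a large constant times $\eta/N$ and $\eta\log n$ is small enough. For that $h$ we conclude $16Dh\ge\log(1/\varepsilon)$. ∎

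## 3 Homomorphic rejection sampling

In this section, we present the sampler and bound its error. It compares individual probabilities with plaintext thresholds. Unlike cumulative sums, most of these probabilities lie near $0$, where polynomials resolve more detail.

### 3.1 The sampling procedure

Fix a small absolute constant $\lambda$. A *proposal* is a uniform pair $(i,u)\in\{0,\dots,n-1\}\times(0,1/\lambda]$. It is *accepted* if $u<p_i$, which happens with probability $\lambda/n$. Let $X$ be the token of the first accepted proposal in an infinite independent sequence. Then $X$ has law $p$. We cut the sequence into blocks of $n$ proposals and write $(i_{\ell a},u_{\ell a})$ for proposal $a$ of block $\ell$.

We next approximate the test $u<x$. For an integer $d\ge2$, let $\xi$ have the Jackson density, proportional to $(\sin d\xi/\sin\xi)^4$ on $[-\pi/2,\pi/2]$. For $x=\sin^2\theta$, put
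$$P_{d,u}(x)=\mathbb P\big(\sin^2(\theta+\xi)>u\big),\qquad G_d(x)=1-\Big(\frac{\sin d\theta}{d\sin\theta}\Big)^2 .$$
Both are polynomials in $x$. For $0<u\le1$, define the *bounded* and *rescaled* comparators by
$$b_{d,u}(x)=G_d(x)P_{d,u}(x),\qquad b^M_{d,u}(x)=\big(G_d^2P_{d,1/M}\big)\Big(\frac{x}{Mu}\Big).$$
For $u>1$, both are zero. The following estimates are proved in Appendix A.

**Lemma 4.** *Both comparators have degree at most $4d$. There are absolute constants $0<c_1\le1/2$ and $C_1\ge3/2$ such that the following hold for all $x\in[0,1]$.*

*(a) We have $b_{d,u}(x)\in[0,1]$ and*
$$c_1x\le\int_0^1b_{d,u}(x)\,du\le C_1x,\qquad\int_0^1\big|b_{d,u}(x)-\mathbf 1_{u<x}\big|\,du\lesssim\min\Big\{x,\frac{\sqrt x}d\Big\}.$$

*(b) If $1\le M\le d^2$, then $b^M_{d,u}(x)\in[0,1]$ for $u\ge x/M$, and*
$$\int_{x/M}^1\big|b^M_{d,u}(x)-\mathbf 1_{u<x}\big|\,du\lesssim\frac{x\sqrt M}{d}.$$

We now fix the parameters:
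$$\lambda=\frac{c_1}{4C_1^2},\quad q=1-\frac{c_1\lambda}2,\quad L=\Big\lceil\frac{\log D}{\log(1/q)}\Big\rceil,\quad d_{j\ell}=\Big\lfloor\frac D{8j\ell^2}\Big\rfloor,\quad M_\ell=\ell^2D^{2/3}.$$
If $D$ is below a large absolute constant $D_0$, the sampler returns $0$. Otherwise it runs as follows.

> **Algorithm 1: Homomorphic rejection sampling**
>
> **Input:** an encrypted probability vector $p$. **Output:** an approximate one-hot vector $Y$.
>
> 1. Draw the first $L$ blocks of proposals in plaintext.
> 2. For $j,\ell\le L$ and $a\le n$, let $b^{(j)}_{\ell a}$ be the comparator with $d=d_{j\ell}$ and $u=u_{\ell a}$, evaluated at $p_{i_{\ell a}}$. The *bounded version* uses $b_{d,u}$. The *rescaled version* uses $b^{M_\ell}_{d,u}$.
> 3. For each block, compute
> $$Z_\ell=\sum_{j=1}^L(-1)^{j-1}\sum_{a_1<\dots<a_j}b^{(j)}_{\ell a_1}\cdots b^{(j)}_{\ell a_j}\,\mathbf e_{i_{\ell a_j}},\qquad N_\ell=1-\sum_i(Z_\ell)_i .$$
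> 4. Return $Y=\sum_{\ell=1}^LN_1\cdots N_{\ell-1}Z_\ell$.

Step 3 uses inclusion–exclusion to select the first accepted proposal in a block, and $N_\ell$ approximates the indicator that there is none. Late blocks and high-order terms rarely matter, so they receive cheaper comparators. This allocation avoids any logarithmic loss in the degree. Indeed, $\deg Z_\ell\le\max_j4jd_{j\ell}\le D/(2\ell^2)$, so $\deg Y\le D$.

The subsets in step 3 need not be enumerated. For fixed $a_j=a$, Newton's identities express the inner sum through the prefix sums $\sum_{a'<a}(b^{(j)}_{\ell a'})^s$, with one monomial for each partition of $j-1$. There are $e^{O(\sqrt L)}$ such partitions, so $nD^{1+o(1)}$ scalar operations suffice. Factors of depths $t_1,t_2,\dots$ can be multiplied in depth $\lceil\log_2\sum_i2^{t_i}\rceil$. Applying this to the powers, the monomials and step 4 gives total depth $\log_2D+O(1)$.

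### 3.2 Theoretical analysis of the sampler

Write $\beta_{\ell a}$ for the indicator that proposal $(\ell,a)$ is accepted. We first show that steps 3 and 4 lose only a constant factor.

**Lemma 5.** *Fix $p$. Suppose that each $b^{(j)}_{\ell a}$ takes values in $[0,1]$, depends only on proposal $(\ell,a)$, and satisfies*
$$c_1\lambda\le n\,\mathbb E\,b^{(j)}_{\ell a}\le C_1\lambda,\qquad n\,\mathbb E\big|b^{(j)}_{\ell a}-\beta_{\ell a}\big|\le\lambda j\ell^3\gamma. \tag{2}$$
*Then steps 3 and 4 give $\mathbb E\|Y-\mathbf e_X\|_1\lesssim\gamma+1/D$.*

**Proof.** Define the exact quantities
$$Z_\ell^*=\sum_a\beta_{\ell a}\prod_{a'<a}(1-\beta_{\ell a'})\,\mathbf e_{i_{\ell a}},\qquad N^*_\ell=1-\sum_i(Z^*_\ell)_i.$$
Then $\mathbf e_X=\sum_{\ell\ge1}N_1^*\cdots N^*_{\ell-1}Z_\ell^*$ and $\mathbb EN_\ell^*=(1-\lambda/n)^n\le q$. Expanding $Z^*_\ell$ gives the formula in step 3, with $\beta$ in place of $b$ and with no restriction on $j$.

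Put $z=C_1\lambda\le1/12$. There are at most $n^j/j!$ terms of order $j$, and the factors of each term are independent. Hence $\mathbb E\|Z_\ell\|_1\le e^z-1\le1$. Replacing the factors one at a time gives
$$\mathbb E|N_\ell-N^*_\ell|\le\mathbb E\|Z_\ell-Z_\ell^*\|_1\le\sum_{j\le L}\frac{j\,z^{j-1}\,\lambda j\ell^3\gamma}{j!}+\sum_{j>L}\frac{\lambda^j}{j!}\lesssim\ell^3\gamma+q^L. \tag{3}$$

Let $S_1=\sum_ab^{(1)}_{\ell a}$ and $S_2=\sum_{a<a'}b^{(1)}_{\ell a}b^{(1)}_{\ell a'}$. Bonferroni's inequality gives $0\le\prod_a(1-b^{(1)}_{\ell a})\le1-S_1+S_2$. It follows that $|1-S_1|\le1-S_1+2S_2$. Adding the terms of order at least two,
$$\mathbb E|N_\ell|\le1-c_1\lambda+z^2+(e^z-1-z)\le1-c_1\lambda+2z^2=q .$$

Finally, replace the factors of $N_1\cdots N_{\ell-1}Z_\ell$ by their exact values one at a time. The blocks are independent, so (3) gives
$$\mathbb E\|Y-\mathbf e_X\|_1\lesssim\sum_{\ell\le L}\ell\,q^{\ell-2}(\ell^3\gamma+q^L)+q^L\lesssim\gamma+\frac1D .$$
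The last $q^L$ bounds the probability that no proposal in the first $L$ blocks is accepted. ∎

We can now state the main upper bounds. Let
$$\Phi_D(p)=\sum_i\min\{p_i,\sqrt{p_i}/D\},$$
and note that $1/D\le\Phi_D(p)\le\sqrt n/D$.

**Theorem 6.** *The following hold for all $n\ge2$, $D\ge1$ and all probability vectors $p$.*

*(a) The bounded version satisfies $\mathbb E\|Y-\mathbf e_X\|_1\lesssim\Phi_D(p)$. In particular, if $k$ tokens carry mass at least $1-\tau$, then*
$$\mathbb E\|Y-\mathbf e_X\|_1\lesssim\min\Big\{1,\frac{\sqrt k}D\Big\}+\min\Big\{\tau,\frac{\sqrt{n\tau}}D\Big\}. \tag{4}$$

*(b) The rescaled version satisfies $\mathbb E\min\{1,\|Y-\mathbf e_X\|_1\}\lesssim D^{-2/3}$.*

*(c) Let $\varepsilon,\eta\in(0,1/2]$ and $\nu=\min\{n,1/\eta\}$. There is a sampler $Y'$, independent of $p$, with $\mathbb P(\|Y'-\mathbf e_X\|_1>\varepsilon)\le\eta$ and degree*
$$O\Big(\frac{\sqrt\nu}\eta\log\frac1\varepsilon\Big).$$

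The sampler in (a) does not need to know $k$ or $\tau$. The degree in (c) stays bounded as the vocabulary grows.

**Proof.** Parts (a) and (b) are trivial for $D<D_0$. For $D\ge D_0$ and $j,\ell\le L$, we have $d_{j\ell}\ge\max\{2,D/(16j\ell^2)\}$ and $M_\ell\le d_{j\ell}^2$.

(a) Sum the estimates of Lemma 4(a) over $x=p_0,\dots,p_{n-1}$. Since $\Phi_d\le(D/d)\Phi_D$ for $d\le D$, we obtain (2) with $\gamma=C\Phi_D(p)$. Lemma 5 gives the first claim. By Cauchy–Schwarz, $m$ tokens of total mass $a$ contribute at most $\min\{a,\sqrt{ma}/D\}$ to $\Phi_D$. Applying this to the head and the tail gives (4).

(b) Say that a proposal *overflows* if $u_{\ell a}<p_{i_{\ell a}}/M_\ell$. The expected number of overflows is at most $\sum_\ell\lambda/M_\ell\lesssim D^{-2/3}$. For the analysis only, replace the comparator values of each overflowing proposal by the correct value $1$. This changes $Y$ with probability $O(D^{-2/3})$.

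The modified values lie in $[0,1]$. Since $\sqrt{M_\ell}/d_{j\ell}\le16j\ell^3D^{-2/3}$, Lemma 4(b) gives the second condition in (2) with $\gamma=CD^{-2/3}$. The first condition follows from the second, because $n\mathbb E\beta_{\ell a}=\lambda$ and $L^4\gamma\le1/2$ for $D\ge D_0$. Now apply Lemma 5.

(c) Take $D=\lceil C\sqrt\nu/\eta\rceil$. Use (a) if $n\le1/\eta$ and (b) otherwise. By Markov's inequality, $\|Y-\mathbf e_X\|_1\le1/10$ with probability at least $1-\eta$. Obtain $Y'$ by applying to each coordinate the majority polynomial
$$A_t(y)=\sum_{j=t}^{2t-1}\binom{2t-1}jy^j(1-y)^{2t-1-j},\qquad t=\lceil\log_2(1/\varepsilon)\rceil.$$
(The post-processing of Rho et al. is $A_2$.) We have $A_t(1-y)=1-A_t(y)$, and for $|y|\le1/10$,
$$|A_t(y)|\le4^{t-1}|y|^t(1+|y|)^{t-1}\le2^{1-t}|y|.$$
On the event above, $\|Y'-\mathbf e_X\|_1\le2^{1-t}/10\le\varepsilon$. ∎

Because these bounds are in $\ell_1$, they pass directly to the embedding. Let $W$ have nonzero rows $W_i$, and put $\kappa=\max_i\|W_i\|_2/\min_i\|W_i\|_2$. Let $d_{\cos}$ be one minus the cosine similarity, with value $1$ if an argument is zero.

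**Corollary 7.** *For every token order, $\mathbb E\,d_{\cos}(Y^\top W,W_X)$ is $O(\kappa\Phi_D(p))$ for the bounded version and $O(\kappa D^{-2/3})$ for the rescaled version. If $\varepsilon<1/\kappa$, the sampler of Theorem 6(c) satisfies*
$$\mathbb E\,d_{\cos}(Y'^\top W,W_X)\le\kappa^2\varepsilon^2+2\eta.$$

The corresponding bound of Rho et al. assumes that the output vanishes outside a window around $i(r)$. It also contains the term $2\sum_i\min\{p_i,2\delta\}$, which no reordering changes.

**Proof.** If $\|y-\mathbf e_X\|_1=t$, then $\|y^\top W-W_X\|_2\le\kappa t\|W_X\|_2$. When $\kappa t<1$, the angle between the two vectors is acute and has sine at most $\kappa t$. So $d_{\cos}\le\kappa^2t^2$. In all cases $d_{\cos}\le2$, and hence $d_{\cos}\le2\kappa\min\{1,t\}$. Apply Theorem 6. ∎

## 4 Optimality among all polynomial samplers

In this section, we prove lower bounds that allow any seed, any polynomial map and any choice of the exact token $X$.

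### 4.1 The expected error is optimal up to a constant

**Theorem 8.** *Let $2\le k\le n$, $0\le\tau\le1$ and $D\ge1$. Let $\mathcal P(k,\tau)$ be the set of distributions in which some $k$ tokens carry mass at least $1-\tau$. Then, with the infimum taken over samplers of degree $D$,*
$$\inf\ \sup_{p\in\mathcal P(k,\tau)}\mathbb E\|Y-\mathbf e_X\|_1\asymp\min\Big\{1,\frac{\sqrt k}D\Big\}+\min\Big\{\tau,\frac{\sqrt{n\tau}}D\Big\}.$$

Taking $k=n$ shows that the truncation in Theorem 6(b) is necessary.

**Proof.** The upper bound is (4). For $1\le m<n$ and $0<a\le1/2$, let $\mathcal Q(m,a)$ consist of the distributions on $\{0,\dots,m\}$ such that $\sum_{j\notin\{0,i\}}p_j\le a$ for some $i\in\{1,\dots,m\}$. The class $\mathcal P(k,\tau)$ contains $\mathcal Q(k-1,1/2)$, and it contains $\mathcal Q(n-1,\tau/2)$ if $\tau>0$. It therefore suffices to show that a sampler with expected error at most $\eta<\infty$ on $\mathcal Q(m,a)$ has
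$$\eta\gtrsim\min\{a,\sqrt{ma}/D\}. \tag{5}$$

Put $R=\sqrt{a/m}$. Let $w$ be the probability density on $\mathbb T$ proportional to $(|\theta|+R)^{-4}$. Draw $\theta_1,\dots,\theta_m$ independently from $w$, and set
$$p_j=\psi(\theta_j),\qquad\psi(\theta)=\tfrac12\sin^2(\theta/2),\qquad p_0=1-\sum_{j=1}^mp_j. \tag{6}$$
The normalizing integral of $w$ is at least $R^{-3}/2$, and $\int_{\mathbb R}\theta^2(|\theta|+R)^{-4}d\theta=2/(3R)$. Since $\psi(\theta)\le\theta^2/8$, we get $\mathbb Ep_j\le R^2/6$.

So the event $E_i=\{\sum_{j\notin\{0,i\}}p_j\le a\}$ has probability at least $1/2$. It is independent of $\theta_i$, and on it $p\in\mathcal Q(m,a)$ for every value of $\theta_i$. Thus
$$\sum_{i=1}^m\mathbb E\big[\mathbf 1_{E_i}|Y_i-\mathbf 1_{X=i}|\big]\le\eta.$$
Choose $i$ whose term is at most $\eta/m$. Regard $f=Y_i$ and $B=\mathbf 1_{X=i}$ as random functions of $\theta=\theta_i$. With
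$$\|g\|=\mathbb E\Big[\int_{\mathbb T}|g|\,w\,d\theta\ \Big|\ E_i\Big],$$
we have $e:=\|f-B\|\le2\eta/m$.

Translation by $t$ increases this norm by a factor at most $(1+|t|/R)^4$. Put $D'=\max\{D,1/R\}$, and fix a Schwartz function $\varphi$ with $\int\varphi(t)e^{-ist}dt=1$ for $|s|\le1$. Every trigonometric polynomial $g$ of degree at most $D$ satisfies
$$g'(\theta)=D'\int_{\mathbb R}g(\theta-t/D')\varphi'(t)\,dt.$$
Since $D'R\ge1$, this gives $\|g'\|\le CD'\|g\|$.

Let $\Delta g=g(\cdot+h)-g$, with $h=c/D'\le R$ and $c$ small. Then $\Delta$ has norm at most $17$, and
$$\|\Delta^2f\|\le16h\|(\Delta f)'\|\le\tfrac12\|\Delta f\|.$$
On the other hand, $B$ takes only the values $0$ and $1$, so $|\Delta B|\le|\Delta^2B|$ pointwise. Therefore
$$\|\Delta B\|\le\|\Delta^2f\|+Ce\le\tfrac12\|\Delta B\|+Ce,$$
and $e\gtrsim\|\Delta B\|$. Finally, $B(\theta)$ has mean $\psi(\theta)$, so
$$\|\Delta B\|\ge\int_R^{2R}|\Delta\psi|\,w\,d\theta\gtrsim hR.$$
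Hence $\eta\gtrsim mR/D'=\min\{mR^2,mR/D\}$, which is (5). ∎

### 4.2 The exponent $2/3$ is optimal

Expected errors add over coordinates, but failure probabilities do not: one failure may account for changes between many pairs of tokens. The next lemma limits this sharing.

Let $\mathcal X=\Omega\times[0,1]^m$, where $\Omega$ is a probability space, and let $\mu$ be the product measure. A *line* in direction $j$ is obtained by varying the $j$th cube coordinate. A *move* $(j,t)$ replaces that coordinate by $t$. Moves carry counting measure times Lebesgue measure, of total mass $m$. An *edge* $x\to x'$ is a point together with a move. Edges carry the product measure $\sigma$, which is preserved by reversing edges.

**Lemma 9.** *Let $m$ exceed an absolute constant, let $\Lambda=\exp(2\sqrt{\log m\log\log m})$, and let $\rho,\eta>0$. Let $F\subset\mathcal X$ have $\mu(F)\le\eta$, and let $\chi:\mathcal X\setminus F\to\{0,\dots,m\}$ be a measurable coloring. Call a line* thick *if $F$ occupies at least a fraction $\rho$ of it. Assume that:*

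*(a) the points $x$ with $\chi(x)\ge1$ whose line in direction $\chi(x)$ is thick have $\mu$-measure at least $1/10$;*

*(b) the edges that join different colors along a line that is not thick have $\sigma$-measure at most $1$.*

*Then $\rho<\Lambda^2\eta$.*

The proof is in Appendix B.

**Theorem 10.** *Let $0<\varepsilon\le1/16$, $0<\eta\le c$ and $\nu=\min\{n,1/\eta\}$. Every $(\varepsilon,\eta)$-accurate sampler has*
$$D\gtrsim\frac{\sqrt\nu}\eta\,\log\frac1\varepsilon\cdot\exp\Big(-5\sqrt{\log\nu\,\log\log(\nu+1)}\Big).$$

Together with Theorem 6, this shows that the least possible depth is
$$\log_2\frac1\eta+\log_2\log\frac1\varepsilon+\Big(\frac12+o(1)\Big)\log_2\nu+O(1),$$
where $o(1)$ tends to zero as $\nu\to\infty$. By Markov's inequality with $\varepsilon=1/16$, it also shows that the exponent in Theorem 6(b) cannot be increased when $n\ge D^{2/3}$.

**Proof.** For bounded $\nu$, use Theorem 3. Otherwise, put
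$$m=\lfloor\nu/\log^2\nu\rfloor,\qquad R=2/\sqrt m,\qquad\rho=\Lambda^2\eta,\qquad h=4R\rho/c_0.$$
For large $\nu$ we have $m<n$ and $\eta^{3/2}\le h\le1$. The theorem follows from $16Dh\ge\log(1/\varepsilon)$, so suppose that this inequality fails.

Let $\Omega$ be the space of seeds. To a point $(\omega,x_1,\dots,x_m)$ associate the input (6) with $\theta_j=Rx_j$. Then $p_j\le1/(2m)$ for $j\ge1$. Consequently, any one angle may range over all of $\mathbb T$ without leaving the simplex.

Give a seed and an input the color $i\in\{0,\dots,m\}$ if $\|Y-\mathbf e_i\|_\infty\le\varepsilon$. Let $F$ be the uncolored part of $\mathcal X$. At each fixed input, the color equals $X$ with probability at least $1-\eta$. In particular, $\mu(F)\le\eta$.

For a line, let $F^\circ\subset\mathbb T$ be the set of uncolored angles on its extension to the whole circle. Call the line *wild* if
$$J:=\int_{F^\circ\cap(R,\pi]}\frac{d\theta}{\theta-R+h}>\frac{c_0}4 .$$
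In each direction, $\mathbb EJ\le\eta\log(1+\pi/h)\lesssim\eta\log(1/\eta)\le(\log\nu)/\nu$. Therefore
$$\sum_{j=1}^m\mu\{x:\text{the line through }x\text{ in direction }j\text{ is wild}\}\lesssim\frac1{\log\nu}. \tag{7}$$

We claim that a line that contains two colors and is not wild is thick. On such a line, some coordinate of $Y$ equals $1/2$ at an angle $\theta_0\in[0,R]$. The set $F^\circ$ is symmetric under $\theta\mapsto-\theta$, and reflecting a negative angle does not increase its distance to $\theta_0$. So Lemma 2 gives
$$\frac{c_0}2<\int_{F^\circ\cap[0,\pi]}\frac{d\theta}{|\theta-\theta_0|+h}\le\frac{|F^\circ\cap[0,R]|}h+\frac{c_0}4.$$
Thus $|F^\circ\cap[0,R]|>\rho R$, as claimed. With (7), this proves condition (b) of Lemma 9.

For condition (a), note that $\mathbb E\sum_{j\ge1}p_j\to1/6$ as $m\to\infty$. So the points with $\chi\ge1$ have measure at least $1/6-o(1)$. When $x_j=0$ we have $p_j=0$, and then with probability at least $1-\eta$ the point has a color other than $j$. Hence, outside a set of measure $m\eta=o(1)$, every point of color $j\ge1$ has a second color on its line in direction $j$. By (7) and the claim, condition (a) holds.

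Lemma 9 now gives $\rho<\Lambda^2\eta$, contrary to the choice of $\rho$. ∎

## 5 Conclusion

We determined the optimal expected $\ell_1$ error of polynomial token sampling up to a constant, for every level of peakedness. We also showed that, when rare failures are allowed, the depth need not grow with the vocabulary.

Two directions remain open. The bounds in Theorems 6(c) and 10 differ by a factor $\nu^{o(1)}$, which we have not removed. The second direction is implementation. Our results concern exact arithmetic, the constants are not optimized, and we report no experiments. Algorithm 1 uses $O(n\log^2D)$ comparisons, against $n$ for the inverse transform. Its rescaled version divides by small plaintext thresholds, so the CKKS precision it needs can still grow with $n$.

## References

M. Avitan, M. Baruch, N. Drucker, I. Zimerman, and Y. Goldberg. Efficient decoding methods for language models on encrypted data. arXiv:2509.08383, 2025.

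J. H. Cheon, A. Kim, M. Kim, and Y. Song. Homomorphic encryption for arithmetic of approximate numbers. *ASIACRYPT*, 2017.

J. H. Cheon, D. Kim, and D. Kim. Efficient homomorphic comparison methods with optimal complexity. *ASIACRYPT*, 2020.

R. A. DeVore and G. G. Lorentz. *Constructive Approximation*. Springer, 1993.

L. Folkerts and N. G. Tsoutsos. Tyche: Probabilistic selection over encrypted data for generative language models. IACR ePrint 2024/1087, 2024.

J. Kleinberg and É. Tardos. Approximation algorithms for classification problems with pairwise relationships: Metric labeling and Markov random fields. *Journal of the ACM*, 49(5), 2002.

L. Lim, J. Liu, V. Kalagi, D. Agrawal, and A. El Abbadi. Hyperion: Private token sampling with homomorphic encryption. *ACL*, pages 14150–14159, 2026.

Y. Ollivier and C. Villani. A curved Brunn–Minkowski inequality on the discrete hypercube. *SIAM Journal on Discrete Mathematics*, 26(3), 2012.

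D. Rho, S. Seo, H. Sung, C. Min, and E. K. Ryu. Traveling salesman-based token ordering improves stability in homomorphically encrypted language models. arXiv:2510.12343, 2025.

J. von Neumann. Various techniques used in connection with random digits. *NBS Applied Mathematics Series*, 12, 1951.

Y. Ye and W. Wang. Encrypted top-$p$ sampling: An output-distribution audit and a CKKS threshold sampler. arXiv:2612.29811, 2026.

J. Zhong, X. Wang, L. Zhang, Y. Zheng, Y. Sun, Z. Liu, H. Wang, and K.-Y. Lam. You can't read my mind: Non-interactive secure autoregressive LLM inference. arXiv:2612.43682, 2027.

## Appendix A. Analysis of the comparators

In this appendix, we prove Lemma 4. Throughout, $x=\sin^2\theta$ with $\theta\in[0,\pi/2]$.

**The kernel.** The Jackson density is a multiple of the square of the Fejér kernel. It is therefore a cosine polynomial in $2\xi$ of degree $2d-2$, with nonnegative coefficients. The function $P_{d,u}$ is its convolution with an even $\pi$-periodic function. So $P_{d,u}$ is a polynomial of degree at most $2d-2$ in $\cos2\theta=1-2x$.

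The normalizing integral is of order $d^3$. Hence the density is at most $Cd(1+d|\xi|)^{-4}$, and it is at least $cd$ for $|\xi|\le1/d$. It follows that
$$\mathbb P(|\xi|\ge t)\lesssim(1+dt)^{-3},\qquad\mathbb E\xi^2\lesssim d^{-2},\qquad v:=\mathbb E\sin^2\xi\asymp d^{-2}.$$
Also $v\le1/2$, because $\mathbb E\cos2\xi\ge0$.

**The factor $G_d$.** Fejér's identity gives
$$G_d(x)=\frac2{d^2}\sum_{i,j=1}^d\sin^2((i-j)\theta),$$
which is a polynomial of degree $d-1$ in $x$. For $d\theta\le\pi/2$, this formula shows $G_d\asymp d^2x$. For $d\theta>\pi/2$, we have $d\sin\theta\ge\sqrt2$, so $G_d\ge1/2$. Thus
$$0\le G_d\le1,\qquad G_d(x)\asymp\min\{1,d^2x\},\qquad1-G_d(x)\le\frac1{d^2x}.$$
The claims about degrees and ranges in Lemma 4 follow.

**Proof of (a).** Put $Z=\sin^2(\theta+\xi)$. Then $\mathbb EZ=v+(1-2v)x$, which lies between $\max\{v,x/2\}$ and $v+x$. Hence
$$\int_0^1b_{d,u}(x)\,du=G_d(x)\,\mathbb EZ\asymp\min\{1,d^2x\}\,(x+d^{-2})\asymp x.$$
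Next, $|\sqrt Z-\sqrt x|\le|\xi|$, so
$$\int_0^1|P_{d,u}(x)-\mathbf 1_{u<x}|\,du=\mathbb E|Z-x|\lesssim\frac{\sqrt x}d+\frac1{d^2}.$$
The integrated error of $b_{d,u}$ is therefore at most
$$(1-G_d(x))\,x+CG_d(x)\Big(\frac{\sqrt x}d+\frac1{d^2}\Big).$$
This is $O(x)$ if $x\le d^{-2}$, and $O(\sqrt x/d)$ otherwise.

**Proof of (b).** For $x=0$ the comparator vanishes. For $x>0$, put $a=M^{-1/2}$ and substitute $s=\sqrt{x/(Mu)}\in(0,1]$. Then $u<x$ is equivalent to $s>a$, and $|du|=2a^2x\,s^{-3}ds$. The integrand satisfies
$$\big|(G_d^2P_{d,a^2})(s^2)-\mathbf 1_{s>a}\big|\le G_d(s^2)^2\,\mathbb P(|\xi|\ge|s-a|)+\big(1-G_d(s^2)^2\big)\mathbf 1_{s>a},$$
and the right side is at most a constant times
$$\frac{\min\{1,ds\}^4}{(1+d|s-a|)^3}+\frac{\mathbf 1_{s>a}}{(ds)^2}.$$

Integrate this against $a^2s^{-3}$. Since $\int_0^\infty\min\{1,dt\}^4t^{-3}\,\mathrm dt=d^2$, the first term contributes $O(a^2(da)^{-3}d^2)=O(1/(da))$ on $s<a/2$. On $s\ge a/2$ it contributes $O(a^2a^{-3}d^{-1})=O(1/(da))$. The second term contributes $O((da)^{-2})$, and $da\ge1$. The integrated error is therefore $O(x/(da))=O(x\sqrt M/d)$. ∎

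## Appendix B. Limits on the sharing of failures

In this appendix, we prove Lemma 9. Suppose that $\rho\ge\Lambda^2\eta$. By (a), $\rho\le1$, so $\eta\le\Lambda^{-2}$. Put $\alpha=1/\log m$. For large $m$, we have $1/\Lambda\le\alpha$.

We will split the colors into two classes, which splits $\mathcal X\setminus F$ into sets $A$ and $B$. A *fork* is a pair of edges $w\to x$, $w\to y$ with $x\in A$ and $y\in B$. We call $w$ its *hub*. A *$(b,N)$-family* is a measure on forks, of total mass $b$, such that:

- the marginals of $x$ and of $y$ are at most $\mu$;
- conditional on the hub, each of the two moves has density at most $1/N$.

The mass of a family can always be reduced by scaling. The moves have total measure $m$, so every family with $b>0$ has $N\le m$. We will construct families with arbitrarily large $N$.

We use the following observation repeatedly.

> $(*)$ If a measure on edges $w\to x$ is at most $\sigma/K$, then the marginal of $w$ has a density $\zeta$ with respect to $\mu$. Conditional on $w$, the move has density at most $1/(K\zeta(w))$. If the measure has mass at least $b$ and $w$ always lies in $F$, then the points $w$ with $\zeta(w)\ge b/(2\eta)$ carry mass at least $b/2$.

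The last statement holds because $\mu(F)\le\eta$.

**Step 1: a first family.** Take $x$ according to $\mu$ restricted to the set in (a). Choose $w$ uniformly from the part of $F$ on the line through $x$ in direction $\chi(x)$. The resulting measure on edges $x\to w$ is at most $\sigma/\rho$, and so is its reversal. By $(*)$, we can keep hubs $w$ of total mass at least $1/20$ at which the move to $x$ has conditional density at most $20\eta/\rho\le20/\Lambda^2$.

The color of $x$ is the direction of this move. So, given $w$, every color has conditional probability at most $20/\Lambda^2$. Assign the colors to the two classes by independent fair coins. Then $\mathbb P(x\in A\mid w)$ has mean $1/2$ and variance at most $5/\Lambda^2$. By Chebyshev's inequality, for some assignment it lies in $[1/4,3/4]$ on hubs of total mass at least $1/40$. Fix this assignment.

Multiply the weights of these hubs by $1/4$. At each hub, draw one endpoint conditioned to lie in $A$ and one conditioned to lie in $B$. Conditioning increases densities by a factor at most $4$. So both endpoint marginals are at most $\mu$, and both moves have density at most $80/\Lambda^2\le1/\Lambda$. This gives a $(1/160,\Lambda)$-family.

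**Step 2: increasing $N$.** We claim that a $(b,N)$-family with $N\ge\Lambda$ and $\alpha b\ge12/\Lambda$ yields either a $((1-2\alpha)b,2N)$-family or an $(\alpha b/12,\Lambda N)$-family.

Redraw the two moves independently given the hub, each from its own conditional law. The result is still a $(b,N)$-family. Discard the forks whose moves have the same direction. They have mass at most $b/N\le\alpha b$.

For each remaining fork, let $z$ be the point obtained by applying both moves to $w$. Thus $w,x,z,y$ are the corners of a rectangle. Given $w$ and $x$, the move from $x$ to $z$ is the move from $w$ to $y$. Before discarding, this move had density at most $1/N$, and the marginal of $x$ was at most $\mu$. So the measure on edges $x\to z$ is at most $\sigma/N$. The same holds for $y\to z$ and for both reversals. Let $\zeta$ be the density of the marginal of $z$.

*Case 1: the forks with $\zeta(z)\ge2$ have mass at least $(1-2\alpha)b$.* Keep these forks and use $z$ as the hub. By $(*)$, they give a $((1-2\alpha)b,2N)$-family.

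*Case 2: otherwise.* The forks with $\zeta(z)<2$ then have mass at least $\alpha b$. Keep these, and discard those with $z\in F$, which have mass at most $2\eta$. For each remaining fork, exactly one of the edges $x\to z$ and $z\to y$ goes from $A$ to $B$. Select that edge. We obtain a measure on edges from $A$ to $B$ that is at most $2\sigma/N$, and both of its endpoint marginals are at most $3\mu$.

By (b), the selected edges on lines that are not thick have mass at most $2/N$. Discard them. The remaining mass is at least $\alpha b-4/\Lambda\ge\alpha b/2$. After dividing by $3$, we have a measure of mass at least $\alpha b/6$ on edges $x'\to y'$ from $A$ to $B$ along thick lines. It is at most $\sigma/N$, and its endpoint marginals are at most $\mu$.

Choose a new hub $w'$ uniformly from the part of $F$ on the line of the edge. The pair consisting of $x'$ and the direction has density at most $1/N$ with respect to $\mu$ times counting measure. So the measure on edges $x'\to w'$ is at most $\sigma/(N\rho)$. The same holds for $y'\to w'$ and for both reversals. By $(*)$, we can keep hubs of mass at least $\alpha b/12$ at which both moves have density at most
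$$\frac{12\eta}{N\rho\,\alpha b}\le\frac1{\Lambda N}.$$
This proves the claim.

**Step 3: iteration.** Start from the family of Step 1 and apply Step 2 repeatedly. Every family reached has $N\le m$. It is therefore reached after at most $\log_2m$ uses of Case 1 and at most $\log m/\log\Lambda$ uses of Case 2. Its mass satisfies
$$b\ge\frac1{160}\,(1-2\alpha)^{\log_2m}\Big(\frac\alpha{12}\Big)^{\log m/\log\Lambda}=\Lambda^{-1/4-o(1)}.$$
Since $\alpha=\Lambda^{-o(1)}$, the condition $\alpha b\ge12/\Lambda$ holds for every such family once $m$ is large. So Step 2 can be applied indefinitely. Each application at least doubles $N$, which contradicts $N\le m$. ∎
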